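# XOR Codes and Noisy Sparse Linear Equations without Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bogdanov, Sabin, and Vasudevan reduced solving noisy planted $k$-LIN instances to distinguishing them from random ones, with only a small increase in the number of equations. Their reduction rests on an approximate local list-decoder for the $k$-XOR code, which they analyze through a structure-versus-randomness dichotomy.

We give short, self-contained proofs of both results that need no such dichotomy. Our decoder is a tree of random thresholds, and its analysis is a single inequality. The success probabilities also improve. The decoder turns correlation $\mu$ with a codeword into correlation $\mu^{1/k}-\varepsilon$ with the message with probability $\exp(-\tilde O(k^2\varepsilon^{-2}))$, in place of $\exp(-\tilde O(k^2\mu^{-2/k}\varepsilon^{-2}))$. Given a distinguisher with advantage $\varepsilon$ on $m$ equations, the solver succeeds with probability $\exp(-\tilde O((m/\varepsilon)^{4/k}))$, in place of $\exp(-\tilde O((m/\varepsilon)^{6/k}))$.

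## 1 Introduction

The $k$-XOR code maps a message $F\colon\Sigma\to\{-1,1\}$ to the codeword
$$F^k(x_1,\dots,x_k)=F(x_1)\cdots F(x_k).$$
We write $\langle A,B\rangle=\mathrm E_x[A(x)B(x)]$ for the correlation of two functions on a uniform input. Since $\langle H^k,F^k\rangle=\langle H,F\rangle^k$, correlation $\mu^{1/k}$ with the message yields correlation $\mu$ with the codeword. An XOR lemma [Yao82, Lev87] is a converse to this observation, and its algorithmic content is a decoder.

**Definition 1** ([BSV18]). A *local $(\mu,\gamma)$-approximate list-decoder* with success probability $p$ is a randomized algorithm that outputs an oracle circuit, with the following guarantee. For all $F\colon\Sigma\to\{-1,1\}$ and $G\colon\Sigma^k\to\{-1,1\}$ with $\langle G,F^k\rangle\ge\mu$, with probability at least $p$ the circuit with oracle $G$ computes a message $\hat F$ such that $\langle \hat F,F\rangle\ge\gamma$. The decoder is *uniform* if it takes the parameters as input and needs no advice.

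Levin's proof of the XOR lemma [Lev87, GNW11] gives $\gamma=\mu^{1/k}-\varepsilon$, with success probability exponentially small in $\mu^{-2}$. The decoder of Impagliazzo, Jaiswal, Kabanets, and Wigderson [IJKW10], recently extended to arbitrary distributions by Prairie and Tan [PT26], succeeds far more often but requires $k=\Omega(\log 1/\mu)$. Bogdanov, Sabin, and Vasudevan [BSV18] improved on Levin's decoder when $k$ is small and $\mu$ is tiny, as needed for the following application.

**Sparse random linear equations.** We use multiplicative notation. A $k$-LIN equation in $n\ge2$ variables is a pair $(x,b)\in[n]^k\times\{-1,1\}$. In a *random* instance, the equations are independent and uniform. In a *planted $\eta$-noisy* instance, a solution $F\colon[n]\to\{-1,1\}$ is first chosen uniformly. Then, independently for each equation, $x$ is uniform and $b$ is $F^k(x)$, negated with probability $\eta<1/2$.

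A *solver* must output $F$. A *distinguisher* has advantage $\varepsilon$ if its acceptance probability on planted instances exceeds that on random instances by at least $\varepsilon$.

Applebaum [App13] turns a distinguisher for $m$ equations into a solver for $\tilde O(m^3/\varepsilon^2)$ equations. The solver of [BSV18] needs only about $m(m/\varepsilon)^{2/k}$ equations, but succeeds less often. Later reductions make different tradeoffs. Bogdanov, Rosen, and Tan [BRT25] use roughly $nm$ equations and start from a distinguisher for $(k-1)$-LIN. Tan and Vasudevan [TV25] use $\tilde O(m(n/\varepsilon)^2)$ equations and handle general predicates.

### 1.1 Our results

We reprove both main theorems of [BSV18] in a stronger form. The first is the decoder.

**Theorem 2.** *For all $k\ge1$ and $0<\mu,\varepsilon\le1$, the $k$-XOR code has a uniform local $(\mu,\mu^{1/k}-\varepsilon)$-approximate list-decoder with success probability $(\mu\varepsilon/32)^{5k/\varepsilon^2}$ and running time $\tilde O(k^k\mu^{-2}\varepsilon^{-2k}\log|\Sigma|)$.*

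If $\varepsilon\ge\mu^{1/k}$, a random constant function already succeeds with probability at least $1/2$. Otherwise $\mu>\varepsilon^k$, and our success probability is at least $(\varepsilon/32)^{10k^2/\varepsilon^2}$. So Theorem 2 implies [BSV18, Theorem 3], which has the same running time and success probability $\Omega(\varepsilon)^{O(k^2/\mu^{2/k}\varepsilon^2)}$.

The second is the reduction.

**Theorem 3.** *Suppose a time-$t$ algorithm distinguishes planted $\eta$-noisy $k$-LIN instances with $m$ equations and $n$ variables from random ones with advantage $\varepsilon$. Put $\beta=1-2\eta$ and $\mu=\varepsilon/(\beta m)$. Then there is a solver for planted $\eta$-noisy instances with $n$ variables and*
$$O\big(m\,\mu^{-2/k}+2^k\beta^{-2}\,n\log n\big)$$
*equations that runs in time $k^{O(k)}\,\mathrm{poly}(t,m,n,1/\varepsilon)$ and succeeds with probability at least $\mu^{O(k\mu^{-4/k})}$. All implied constants are absolute.*

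Since $2^k\le 2^{2k}/k$ and $\mu\ge\varepsilon/m$, this implies [BSV18, Theorem 4] and its noise-dependent refinement [BSV18, Theorem 17]. The exponent $6/k$ in their success probability becomes $4/k$. The running time is polynomial for every fixed $k$, as in [BSV18], where the same factor $k^k$ arises and $k$ is taken to be constant (see their Lemma 21).

### 1.2 Techniques for decoding the XOR code

**Levin's argument.** Let $\rho=\mu^{1/k}$ and suppose $\langle G,F^k\rangle\ge\rho^k$. For $x\in\Sigma^{k-1}$, let $r(x)=\langle G(x,\cdot),F\rangle$. If $|r(x)|$ is about $\rho$ or larger, then the row $G(x,\cdot)$ decodes $F$ up to sign. If there is no such row, then $r/\rho$ takes values in $[-1,1]$ and has correlation at least $\rho^{k-1}$ with $F^{k-1}$. We can then round it randomly and continue with one coordinate fewer.

The decoder does not know $r$, so it substitutes an average over sample points at which it has guessed $F$. Estimating $r$ to within $\mu$ takes about $\mu^{-2}$ points. To guess fewer values, [BSV18] average over $k-1$ coordinates at once, using product sets. They define a notion of regularity, bound the variance of product samplers on regular functions, take medians, and recurse on restrictions of irregular functions.

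**Our argument.** We return to Levin's argument and observe that *the estimate of $r(x)$ need not be accurate*. The sample average is unbiased and correlation is linear, so sampling error costs nothing in expectation. The only loss occurs when the average falls outside the range that can be rounded, roughly $[-\rho,\rho]$.

A row that fails to decode $F$ has $|r(x)|<\rho-\varepsilon$. Its sample average can leave the range only by deviating by $\Omega(\varepsilon)$. With $O(\varepsilon^{-2}\log(1/\mu\varepsilon))$ points, this has probability well below $\mu\varepsilon$, which is all we need. This is Lemma 5 below. It takes the place of the whole regularity analysis of [BSV18] (their Lemmas 8 and 11 and Claims 9, 13, and 14).

The elimination of one coordinate at a time is Levin's. As in [BSV18], we guess $F$ on a few small sets, round against a random threshold shared by all inputs, and choose a restriction and a sign at random.

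### 1.3 Techniques for noisy linear equations

Here we keep the plan of [BSV18]. Yao's hybrid argument [Yao82], used in this setting by Applebaum [App13], turns the distinguisher into a corrupted encoding of the solution. Decoding it gives a weak approximation. Randomly permuting and negating the variables, an idea of [BSV18], spreads the errors evenly, so a majority vote gives a good approximation. The correction step of Bogdanov and Qiao [BQ12] then removes the remaining errors.

We make one small change. We amplify the correlation to $3/4$ rather than $1/2$, which lets each equation in the correction step vote only on its first variable.

### 1.4 Organization

Section 2 proves Theorem 2 and Section 3 proves Theorem 3. Random choices are independent and uniform unless stated otherwise, and algorithms may sample uniformly from any finite range. The only outside result we use is the following.

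**Fact 4** (Hoeffding [Hoe63]). *A $\{-1,1\}$-valued random variable $X$ satisfies $\mathrm E[e^{\lambda(X-\mathrm E X)}]\le e^{\lambda^2/2}$ for all real $\lambda$. If $A$ is the average of $s$ independent such variables and $a>0$, then each of the events $A-\mathrm EA\ge a$ and $A-\mathrm EA\le -a$ has probability at most $e^{-sa^2/2}$.*

## 2 Decoding the XOR code

Section 2.1 describes the decoder, Section 2.2 analyzes one of its rounds, and Section 2.3 proves Theorem 2.

### 2.1 The decoder

Let $\rho=\mu^{1/k}$. As noted after Theorem 2, we may assume $\varepsilon<\rho$. Set
$$\delta=\frac{\mu\varepsilon}{32},\qquad s=\big\lceil 4\varepsilon^{-2}\ln(1/\delta)\big\rceil,\qquad h=\big\lceil(\rho-\varepsilon/4)s\big\rceil,\qquad \theta=\frac hs .$$
Then $8/\varepsilon\le s\le5\varepsilon^{-2}\ln(1/\delta)$, and so
$$0<\rho-\varepsilon/4\le\theta\le\rho-\varepsilon/8. \tag{1}$$

**Decoder $L^G$:**

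1. Let $G_k=G$. For $j=k,k-1,\dots,1$:
   - Choose points $y_{j1},\dots,y_{js}\in\Sigma$ and guesses $f_{j1},\dots,f_{js}\in\{-1,1\}$.
   - Choose a threshold $B_j\in\{-h+1,\dots,h\}$.
   - For $x\in\Sigma^{j-1}$, define $G_{j-1}(x)$ to be $1$ if $\sum_{i=1}^s f_{ji}\,G_j(x,y_{ji})\ge B_j$, and $-1$ otherwise.
2. Choose $j\in[k]$, $a\in\Sigma^{j-1}$, and $\sigma\in\{-1,1\}$. Output a circuit for $\hat F(y)=\sigma\, G_j(a,y)$.

Step 1 defines the functions $G_j$ but does not tabulate them. The function $G_0$ is a single sign and serves only in the analysis, where $F^0=1$.

### 2.2 Eliminating one coordinate

Whatever the other random choices are, the probability that $f_{ji}=F(y_{ji})$ for all $j$ and $i$ is exactly $2^{-ks}$. We condition on this event, which leaves the distribution of the other choices unchanged. Let
$$c_j=\mathrm E\,\langle G_j,F^j\rangle \qquad\text{and}\qquad p_j=\Pr\big[\,|\langle G_j(x,\cdot),F\rangle|\ge\rho-\varepsilon\,\big].$$
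Both are taken over the choices in step 1, and $p_j$ also over $x\in\Sigma^{j-1}$.

**Lemma 5.** *For every $j\in[k]$, $\;c_j\le\theta c_{j-1}+p_j+2\delta$.*

*Proof.* Fix $x\in\Sigma^{j-1}$ and the choices made in rounds $k,\dots,j+1$, which determine $G_j$. Let
$$r=\langle G_j(x,\cdot),F\rangle\qquad\text{and}\qquad Z=\sum_{i=1}^sF(y_{ji})\,G_j(x,y_{ji}).$$
Then $Z$ is a sum of $s$ independent signs, each of mean $r$.

If $|Z|\le h$, exactly $h+Z$ of the $2h$ possible thresholds are at most $Z$. Hence $\theta\,\mathrm E_{B_j}[G_{j-1}(x)]=\theta Z/h=Z/s$. If $|Z|>h$, then $\theta\, G_{j-1}(x)=\theta\,\mathrm{sign}(Z)$, which is within $1$ of $Z/s$. Averaging over $Z$ gives
$$\big|\,r-\theta\,\mathrm E[G_{j-1}(x)]\,\big|\le\Pr[\,|Z|>h\,].$$

Suppose $|r|<\rho-\varepsilon$. By (1), the event $|Z|>h$ implies $|Z/s-r|\ge3\varepsilon/4$. By Fact 4, this has probability at most $2e^{-9s\varepsilon^2/32}\le2\delta$. So for every value of $r$,
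$$F^{j-1}(x)\,r\;\le\;\theta\,F^{j-1}(x)\,\mathrm E[G_{j-1}(x)]+\mathbf 1\big[|r|\ge\rho-\varepsilon\big]+2\delta .$$
The lemma follows by averaging over $x$ and $G_j$. □

### 2.3 Proof of Theorem 2

**Success probability.** We have $c_k\ge\rho^k$ and $c_0\le1$. So there is a smallest $j\ge1$ with $c_j\ge\rho^j$, and it satisfies $c_{j-1}\le\rho^{j-1}$. By Lemma 5 and (1),
$$p_j\ge\rho^{j-1}(\rho-\theta)-2\delta\ge\mu\varepsilon/8-2\delta=2\delta .$$
The decoder succeeds if its guesses are correct and step 2 picks this $j$, a row counted by $p_j$, and the right sign. This has probability at least
$$2^{-ks}\cdot\frac{\delta}{k}\;\ge\;\delta^{4k/\varepsilon^2}\cdot\delta^k\;\ge\;\delta^{5k/\varepsilon^2}.$$

**Running time.** The output circuit is a tree of threshold gates of fan-in $s$ and depth at most $k-1$. Its leaves are oracle gates, each reading $k$ elements of $\Sigma$. Making the random choices and writing down the circuit takes time $\tilde O((ks+ks^{k-1})\log|\Sigma|)$.

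The term $ks$ is $O(k\varepsilon^{-2}\log(1/\delta))$, which is within the claimed bound. For the other term, the inequality $5v\le e^{2v}$ at $v=\ln(1/\delta)/k$ gives $s\le k\varepsilon^{-2}\delta^{-2/k}$. Therefore
$$ks^{k-1}\le k^k\varepsilon^{-2k+2}\delta^{-2}=1024\,k^k\mu^{-2}\varepsilon^{-2k}. \qquad\square$$

## 3 From a Distinguisher to a Solver

In this section we assume the hypothesis of Theorem 3 and write $\beta=1-2\eta$, $\mu=\varepsilon/(\beta m)$, and $\rho=\mu^{1/k}$.

*Remark.* In [BSV18], a left-hand side is presented as the vector in $\{0,1\}^n$ that records which variables occur in $x$ an odd number of times. The two presentations are equivalent. The value $F^k(x)$ depends only on this parity vector, and a uniform tuple with a given parity vector can be sampled in polynomial time, one entry at a time. Indeed, the number $N(l,w)$ of $l$-tuples with a given parity vector of weight $w$ satisfies $N(l,w)=wN(l-1,w-1)+(n-w)N(l-1,w+1)$.

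The solver has three stages. The first finds a weak approximation to the planted solution $F$.

**Lemma 6.** *We have $\mu\le1/2$. Moreover, there is an algorithm $W$ that, given $m$ planted equations, outputs $H\colon[n]\to\{-1,1\}$ such that $\langle H,F\rangle\ge\rho/2$ with probability at least $q=\mu^{161k/\rho^2}$. It runs in time $k^{O(k)}\,\mathrm{poly}(t,m,n,1/\varepsilon)$.*

The second stage improves the approximation.

**Lemma 7.** *Let $\ell=\lceil24/\rho^2\rceil$. There is an algorithm that, given $\ell m$ planted equations, outputs $H$ such that $\langle H,F\rangle\ge3/4$ with probability at least $q^\ell/2$. It makes $\ell$ calls to $W$ and otherwise runs in polynomial time.*

The third stage makes it exact.

**Lemma 8.** *Let $\kappa=\beta(3/4)^{k-1}$ and $M=\lceil4\kappa^{-2}n\ln(2n)\rceil$. There is a polynomial-time algorithm with the following guarantee. For all fixed $F$ and $H$ with $\langle H,F\rangle\ge3/4$, given $H$ and $M$ equations planted with solution $F$, it outputs $F$ with probability at least $1/2$.*

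*Proof of Theorem 3.* Apply Lemma 7 to the first $\ell m$ equations, and then Lemma 8 to $M$ further equations. The total number of equations is $O(m\rho^{-2}+2^k\beta^{-2}n\log n)$, since $(4/3)^2<2$. The success probability is at least $q^\ell/4\ge\mu^{O(k/\rho^4)}$, since $\mu\le1/2$. The running time is as claimed, since $1/\mu$ and $1/\beta$ are both at most $m/\varepsilon$. □

### 3.1 A weak approximation: Proof of Lemma 6

The algorithm chooses $i\in[m]$, replaces the right-hand sides of equations $i,\dots,m$ by random signs $u_i,\dots,u_m$, and fixes random coins for the distinguisher. Let $D(x)\in\{0,1\}$ be the distinguisher's answer when, in addition, the left-hand side of equation $i$ is replaced by $x$. Define
$$G(x)=u_i\,(2D(x)-1).$$

Let hybrid $i$ be the distribution in which the first $i$ right-hand sides are planted and the others are uniform. Let $P_i$ be its acceptance probability, so that $P_m-P_0\ge\varepsilon$.

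For fixed $i$ and uniform $x$, the input behind $D(x)$ is distributed as hybrid $i-1$. Given $F$ and the rest of the instance, the $i$-th right-hand side equals $u$ with probability $1/2$ in hybrid $i-1$, and with probability $(1+\beta uF^k(x))/2$ in hybrid $i$. Therefore
$$P_i-P_{i-1}=\beta\,\mathrm E[D(x)\,u_iF^k(x)]=\tfrac\beta2\,\mathrm E[G(x)F^k(x)],$$
where the last step uses $\mathrm E[u_iF^k(x)]=0$.

Averaging over $i$ gives $\mathrm E\,\langle G,F^k\rangle\ge2\mu$. Correlations are at most $1$, so $\mu\le1/2$, and $\langle G,F^k\rangle\ge\mu$ with probability at least $\mu$.

The algorithm $W$ runs the decoder of Theorem 2 on $G$, with $\Sigma=[n]$ and with $\rho/2$ in place of $\varepsilon$. It outputs the truth table of the resulting circuit. Since $\mu\rho/64\ge\mu^8$, it succeeds with probability at least
$$\mu\cdot(\mu\rho/64)^{20k/\rho^2}\ge q.$$
The circuit has size $\tilde O((4k)^k\mu^{-4}\log n)$ and is evaluated $n$ times. Each oracle gate costs one run of the distinguisher, which gives the stated running time. □

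### 3.2 Amplification: Proof of Lemma 7

Fix $F$, and split the equations into $\ell$ blocks of size $m$. For each block, do the following.

1. Choose a permutation $\pi$ of $[n]$ and a function $R\colon[n]\to\{-1,1\}$.
2. Replace each equation $(x,b)$ by $\big((\pi(x_1),\dots,\pi(x_k)),\,bR^k(x)\big)$. Run $W$ on the result to obtain $H'$.
3. For every $v\in[n]$, cast the vote $H'(\pi(v))R(v)$ for the value of $F(v)$.

Let $H(v)$ be the majority of the $\ell$ votes for $v$, with ties broken arbitrarily.

Consider one block, and define $F'$ by $F'(\pi(v))=F(v)R(v)$. For every fixed $\pi$, the function $F'$ is uniform and the new equations are planted with solution $F'$. So the pair $(F',H')$ is independent of $\pi$. Call the block *good* if $\langle H',F'\rangle\ge\rho/2$. By Lemma 6, this has probability at least $q$.

The product of $F(v)$ with the block's vote is $F'(\pi(v))H'(\pi(v))$. Given $(F',H')$, the point $\pi(v)$ is uniform. So, conditioned on the block being good, this product has mean at least $\rho/2$ for every $v$.

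The blocks are independent, so all are good with probability at least $q^\ell$, and they remain independent conditioned on this event. Under this conditioning, Fact 4 gives
$$\Pr[H(v)\ne F(v)]\le e^{-\ell\rho^2/8}\le e^{-3}<1/16$$
for every $v$. By Markov's inequality, with conditional probability at least $1/2$ the function $H$ errs on at most $1/8$ of the variables. In that case $\langle H,F\rangle\ge3/4$. □

### 3.3 Correction: Proof of Lemma 8

Each equation $(x,b)$ casts the vote $b\,H(x_2)\cdots H(x_k)$ for the value of $F(x_1)$. The algorithm outputs the majority vote for each variable, with ties broken arbitrarily.

Fix $v\in[n]$. Let $X_i$ be $F(v)$ times the vote of equation $i$ if the first variable of that equation is $v$, and $0$ otherwise. Conditioned on the first variable being $v$, $X_i$ is a sign of mean $\beta\langle H,F\rangle^{k-1}\ge\kappa$. By Fact 4, the conditional mean of $e^{-\kappa X_i}$ is at most $e^{-\kappa^2/2}\le1-\kappa^2/4$.

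Removing the conditioning gives $\mathrm E[e^{-\kappa X_i}]\le1-\kappa^2/(4n)$. The $X_i$ are independent, so
$$\Pr\Big[\sum_iX_i\le0\Big]\le\mathrm E\Big[e^{-\kappa\sum_iX_i}\Big]\le\Big(1-\frac{\kappa^2}{4n}\Big)^M\le\frac1{2n}.$$
By a union bound, all $n$ majorities are correct with probability at least $1/2$. □

## 4 Open Questions

The factor $k^k$ in the running time comes from nesting $k-1$ thresholds, each of fan-in proportional to $\log(1/\mu\varepsilon)$. Can the success probability of Theorem 2 be achieved without this factor?

The solver still needs all $\ell$ runs of the decoder to succeed at once. Can it succeed with inverse polynomial probability without using more equations than in Theorem 3?
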